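# A short proof of the Alon–Srinivasan parallel rounding theorem for sums with logarithmic means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon and Srinivasan showed that randomized rounding can be carried out deterministically in NC, with essentially the guarantee of the Chernoff bound, when every constraint has logarithmic expected load. We give a short, self-contained proof. It applies the ordinary product estimator to a small-bias sample space. The error that the sample space causes in each product is at most the bias times the square of that product, so an estimator that is kept small controls its own error. The proof needs neither the symmetric polynomials of the original argument nor the automata and recursive sparsification of later ones. Combined with known parallel linear programming algorithms, it recovers the approximation theorem for minimax integer programs with logarithmic fractional optimum. One additional quadratic term gives the corresponding rounding theorem for packing programs.

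**Keywords.** Derandomization, parallel algorithms, randomized rounding, pessimistic estimators, small-bias spaces, integer programming.

## 1 Introduction

The method of conditional expectations turns many probabilistic existence proofs into deterministic algorithms, but it fixes one variable at a time. A parallel algorithm has to fix many at once, and must then account for the correlations among its choices. We show that this accounting takes only a few lines for the usual exponential estimator, provided the sums being controlled have logarithmic means.

The motivating application is the randomized rounding of Raghavan & Thompson [20], which Raghavan [19] derandomized sequentially. Write $[k]=\{1,\dots,k\}$.

**Definition 1** *A minimax integer program (MIP) has $N$ variables $x_{jk}\in\{0,1\}$, divided into groups $j\in[n]$, and a matrix $A\in[0,1]^{m\times N}$. The task is to minimize $\max_i (Ax)_i$ subject to $\sum_k x_{jk}=1$ for every $j$. Its fractional optimum $C^*$ is the minimum when $x_{jk}\in[0,1]$ is allowed.*

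In a routing problem, for example, a group lists the paths available to one connection, and a row of $A$ measures the load on one edge.

The NC rounding algorithms of Berger & Rompel [4] and Motwani, Naor & Naor [16] have weaker guarantees than Raghavan's. Alon & Srinivasan [3] matched his bound for MIPs, up to a factor $1+o(1)$, when $C^*=O(\log m)$. Their main theorem [3, Theorem 2] concerns $m$ sums, each of $n$ independent $[0,1]$-valued terms and each with mean $O(\log(m+n))$. The terms are functions of $n$ common random strings of logarithmic length. The theorem finds, in NC, an outcome at which every sum is at most $1+o(1)$ times its Chernoff threshold for failure probability $1/(2m)$.

Theorem 1 below is this result without the factor $1+o(1)$, and Corollary 1 is its application to MIPs. Theorem 2 is the companion rounding theorem for packing [3, Theorem 3], again for logarithmic means. Corollary 2 applies it to 0-1 packing programs whose right-hand sides are normalized to be at least 1.

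The proof in [3] replaces the exponential moment by an elementary symmetric polynomial of logarithmic degree, so that it can be handled term by term with almost $k$-wise independent bits. This requires the inequalities of Schmidt, Siegel & Srinivasan [21], to show that the polynomial bounds the tail and does so as well as the Chernoff bound. It also requires an interpolation procedure, since the polynomial has superpolynomially many terms.

A second route goes through finite automata. It originates with Nisan [18] and Karger & Koller [12], and was developed by Mahajan, Ramos & Subrahmanyam [15], Sivakumar [22], Harris [10] and Giliberti & Harris [9]; see also [5, Appendix A]. One discretizes each sum into a counter, builds distributions for longer and longer blocks of variables, sparsifies after every merge, and follows the error in the transition probabilities up the recursion. A third route, due to Ghaffari, Grunau & Rozhoň [8] and Ghaffari & Grunau [7], reaches nearly linear work by pairwise independent random walks followed by bootstrapping. These two routes also handle large means, which we do not.

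Our proof keeps one partial assignment, one potential function and one fixed list of candidate bit vectors. Its ingredients are old:

- The estimator is Raghavan's [19], based on the calculation of Chernoff and Hoeffding [6, 11].
- Fixing one bit of every variable per stage from a small-bias space is the scheme of Alon & Naor [2], also used in [3].
- Small-bias spaces are due to Naor & Naor [17], and we use a construction of Alon, Goldreich, Håstad & Peralta [1]. Bounding their error by the sum of the absolute Fourier coefficients is standard; see Kushilevitz & Mansour [13].

What we add is the observation that this sum of coefficients is at most the square of the product being estimated, because

$$\max\{u,u'\}\le uu'\le\Big(\frac{u+u'}{2}\Big)^2\qquad\text{for } u,u'\ge1. \tag{1}$$

The algorithm keeps each product polynomially bounded in any case. An inverse-polynomial bias therefore suffices, and the degree of the estimator never has to be reduced.

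The three lemmas needed for Theorem 1, including the Chernoff calculation and the sample space, are proved in full. Apart from standard parallel arithmetic, the only results we quote are the linear programming algorithms used in the two corollaries.

## 2 Preliminaries

**Notation.** Let $R=\{0,1\}^b$ with $b\ge 1$, and let $y_1,\dots,y_n$ be independent and uniform on $R$. Functions on $R$ are given as tables of rationals. We write $L$ for the input length, and "polynomially bounded" means at most $L^{O(1)}$. An NC algorithm is deterministic and uses $(\log L)^{O(1)}$ time on $L^{O(1)}$ processors. Sums and products of polynomially many rationals can be computed exactly in NC.

**Definition 2** *For $c>0$ and $0<p<1$, let $D(c,p)$ be the number $\delta>0$ for which $\big(e^\delta/(1+\delta)^{1+\delta}\big)^c=p$, that is,*

$$c\,\big[(1+\delta)\ln(1+\delta)-\delta\big]=\ln(1/p). \tag{2}$$

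The bracket increases from $0$ to $\infty$. Hence $D$ is well defined and decreases in each argument.

The first lemma is the usual exponential-moment calculation. One may think of $\lambda=\delta$ and $T=T^*$; the tolerance $\eta$ serves only to make these numbers rational.

**Lemma 1** *Let $c>0$, $0<p\le 1/2$ and $0<\eta<1$. Put $\delta=D(c,p)$ and $T^*=(1+\delta)^{c(1+\delta)}=e^{c\delta}/p$, and let*

$$\delta\le\lambda\le\delta+\frac{\eta}{4c},\qquad e^{-\eta/4}\,T^*\le T\le T^*.$$

*Let $Z_1,\dots,Z_n\in[0,1]$ be independent with $\sum_j E[Z_j]\le c$, and put $F=\prod_j(1+\lambda Z_j)$. Then*

*(a) $F\le T$ implies $\sum_j Z_j\le c(1+\delta)$;*

*(b) $E[F]/T\le(1+\eta)p$;*

*(c) $T\le e^{7c}/p^2$.*

PROOF. (a) By convexity, $(1+\delta)^z\le1+\delta z\le 1+\lambda z$ for $z\in[0,1]$. So $(1+\delta)^{\sum_j Z_j}\le F\le T^*$.

(b) We have $E[F]=\prod_j(1+\lambda E[Z_j])\le e^{\lambda c}\le e^{\eta/2}pT\le(1+\eta)pT$.

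(c) If $\delta\ge7$, then $\ln(1+\delta)>2$, and (2) gives $c\delta\le\ln(1/p)$. In all cases, therefore, $c\delta\le7c+\ln(1/p)$. □

If $c=O(\log L)$ and $1/p$ and $1/\eta$ are polynomially bounded, then $T$ is polynomially bounded by (c). Suitable rationals $\lambda,T$ can then be found in NC. They only require $c\delta$ to within an additive $\eta/20$, which bisection in (2) supplies in $O(\log L)$ steps with $O(\log L)$ bits of precision.

The second lemma is the powering construction of [1], in the form in which we use it.

**Lemma 2** *For $0<\epsilon<1$ there is a multiset $S$ of at most $4(n/\epsilon)^2$ vectors in $\{0,1\}^n$ such that, for all $g_1,\dots,g_n:\{0,1\}\to\mathbb R$,*

$$E_{w\in S}\Big[\prod_j g_j(w_j)\Big]\le\prod_j\frac{g_j(0)+g_j(1)}2+\epsilon\prod_j\max\{|g_j(0)|,|g_j(1)|\}.$$

*It can be constructed in NC if $n/\epsilon$ is polynomially bounded.*

PROOF. Let $2^\ell$ be the least power of two that is at least $n/\epsilon$. Represent $GF(2^\ell)$ as $GF(2)^\ell$, using an irreducible polynomial found by exhaustive parallel search. For each pair $s,t$ of field elements, put into $S$ the vector with coordinates $w_j=\langle s^j,t\rangle$, where the inner product is taken modulo 2.

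For nonempty $J\subseteq[n]$, let

$$\chi_J(w)=\prod_{j\in J}(-1)^{w_j}=(-1)^{\langle\sum_{j\in J}s^j,\;t\rangle}.$$

Its average over $t$ is $1$ if $\sum_{j\in J}s^j=0$, and $0$ otherwise. That equation has at most $n$ roots $s$, so $0\le E_{w\in S}[\chi_J(w)]\le\epsilon$.

Write $g_j(a)=\alpha_j+\beta_j(-1)^a$ and expand the product in the functions $\chi_J$. The constant term is $\prod_j\alpha_j$, and the absolute values of all the coefficients sum to $\prod_j(|\alpha_j|+|\beta_j|)$. The lemma follows, since $\alpha_j=(g_j(0)+g_j(1))/2$ and $|\alpha_j|+|\beta_j|=\max\{|g_j(0)|,|g_j(1)|\}$. □

## 3 LP relaxations and randomized rounding

This section gives the standard passage from an MIP to a rounding problem. It is used only for the corollaries.

We quote two deterministic algorithms for linear programs with nonnegative data and nonnegative variables. For $0<\gamma<1$, each takes time polynomial in $\log L$ and $1/\gamma$, on a number of processors polynomial in $L/\gamma$.

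- Luby & Nisan [14] find a feasible solution of $\max\{v\cdot x: Mx\le u\}$ with at least $1-\gamma$ times the optimal value.
- Young [23, Corollary 4 and Lemma 8] finds a feasible solution of $\min\{W: Mx\le Wu,\ M'x\ge u'\}$ with at most $1+\gamma$ times the optimal value.

Consider an MIP. If $C^*=0$, every group has a zero column and the problem is trivial, so suppose $C^*>0$. Take $\gamma\in(0,1)$ of order $1/\log(m+N)$. Young's algorithm gives $x\ge0$ with $\sum_k x_{jk}\ge1$ for all $j$ and $(Ax)_i\le(1+\gamma)C^*$ for all $i$.

Let $b$ be least with $2^b\ge N/\gamma$. For each $j$,

$$\sum_k\big\lfloor(1+\gamma)2^bx_{jk}\big\rfloor\ge(1+\gamma)2^b-N\ge2^b.$$

Using prefix sums, we can therefore partition $R$, for each $j$, into sets $R_{jk}$ of densities $x'_{jk}\le(1+\gamma)x_{jk}$. The vector $x'$ is a fractional solution of the MIP. Its value $c=\max_i(Ax')_i$ thus satisfies $C^*\le c\le(1+\gamma)^2C^*$. Since $D$ is decreasing,

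$$c\,\big(1+D(c,1/(2m))\big)\le(1+\gamma)^2\,C^*\big(1+D(C^*,1/(2m))\big). \tag{3}$$

Randomized rounding selects option $k$ of group $j$ when $y_j\in R_{jk}$. Let $Z_{ij}(y_j)$ be the entry of $A$ in row $i$ and the column so selected. The load on row $i$ is then $\sum_jZ_{ij}(y_j)$, and its mean is at most $c$. It remains to choose $y$.

## 4 Approximating minimax integer programs

We keep the name that Alon & Srinivasan gave to the rounding problem, although no such moment appears in our solution.

**The $O(\log n)$th moment estimator problem.** The input consists of tables $Z_{ij}:R\to[0,1]$, for $i\in[m]$ and $j\in[n]$, and positive rationals $c_i=O(\log L)$. The sums $C_i=\sum_jZ_{ij}(y_j)$ satisfy $E[C_i]\le c_i$. Find $y\in R^n$ such that

$$C_i\le c_i\big(1+D(c_i,1/(2m))\big)\qquad\text{for all } i. \tag{4}$$

This contains the problem of [3]. There, each $Z_{ij}$ is a constant times the indicator of a subset of $R$, both $b$ and $c_i=E[C_i]$ are $O(\log(m+n))$, and (4) may be exceeded by a factor $1+o(1)$. (A sum with mean zero vanishes identically and can be discarded.)

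The following lemma is the whole derandomization.

**Lemma 3** *Given tables $f_{ij}:R\to[1,\infty)$ and positive rationals $T_1,\dots,T_m$, let*

$$X(y)=\sum_{i=1}^m\frac1{T_i}\prod_{j=1}^nf_{ij}(y_j).$$

*Suppose that $E[X]\le1-\eta$ with $\eta>0$, and that $T=\max_iT_i$ and $1/\eta$ are polynomially bounded. Then a point $y$ with $X(y)\le1$ can be found in NC.*

PROOF. Take $S$ from Lemma 2 with $\epsilon=\eta/(bT)$. There are $b$ stages, and each fixes the next bit of every $y_j$.

At the start of a stage, let $P_i$ be the expectation of $\prod_jf_{ij}(y_j)$ given the bits fixed so far, and let $\Phi=\sum_iP_i/T_i$. Let $g_{ij}(a)\ge1$ be the expectation of $f_{ij}(y_j)$ given, in addition, that the next bit of $y_j$ is $a$. By independence, the present value of $P_i$ and its value after the next bits are set to $w$ are

$$P_i=\prod_j\frac{g_{ij}(0)+g_{ij}(1)}2,\qquad P_i(w)=\prod_jg_{ij}(w_j).$$

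The stage computes $\Phi(w)=\sum_iP_i(w)/T_i$ for all $w\in S$ in parallel, and uses a minimizer. Each $g_{ij}(a)$ is an average of table entries, $|S|$ is polynomially bounded, and $b\le\log_2L$. So the algorithm is in NC.

Suppose that $\Phi\le1$ at the start of the stage. Then $P_i\le T$ for every $i$, so Lemma 2 and (1) give

$$E_{w\in S}[P_i(w)]\le P_i+\epsilon P_i^2\le(1+\epsilon T)P_i. \tag{5}$$

Dividing by $T_i$ and summing, we get $\min_w\Phi(w)\le(1+\epsilon T)\Phi\le\Phi+\eta/b$. By induction, $\Phi\le1-\eta+t\eta/b\le 1$ after $t\le b$ stages. After the last stage, $\Phi=X(y)$. □

To solve the problem, choose $\lambda_i$ and $T_i$ as in Lemma 1, with $c=c_i$, $p=1/(2m)$ and tolerance $1/2$. Put $f_{ij}=1+\lambda_iZ_{ij}$. Part (b) of that lemma gives $E[X]\le3/4$, and part (c) gives $T_i\le4m^2e^{7c_i}=L^{O(1)}$. Lemma 3 therefore finds $y$ with $X(y)\le1$. Every term of $X(y)$ is then at most $1$, and part (a) gives (4). We have proved

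**Theorem 1** *The $O(\log n)$th moment estimator problem is in NC. That is, if $E[C_i]\le c_i=O(\log L)$ for all $i$, a point satisfying (4) can be found in NC.*

Applying this to the tables of Section 3, with every $c_i=c$, and using (3), we obtain

**Corollary 1** *For an MIP with $0<C^*=O(\log(m+N))$, an integral solution of value at most $(1+o(1))\,C^*\big(1+D(C^*,1/(2m))\big)$ can be found in NC.*

## 5 NC approximation of packing integer programs

In a packing program, the rounding must also keep an objective function from falling far below its mean.

**The $O(\log n)$th moment estimator problem for packing.** Let $Z_{ij}$, $C_i$ and $c_i=O(\log L)$ be as in Section 4. Further tables $Z_{0j}:R\to[0,1]$ define $H=\sum_jZ_{0j}(y_j)$, with mean $h$. We are also given rationals $0<p\le1/2$ and $\theta>0$ with $\eta=1-mp-\theta>0$, where $1/p$ and $1/\eta$ are polynomially bounded. Find $y$ such that

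$$C_i\le c_i\big(1+D(c_i,p)\big)\ \text{ for all } i,\qquad H\ge h-\sqrt{h/\theta}. \tag{6}$$

The problem of [3] has $p=1/(m\ln m)$ and $\theta=1-2/\ln m$, which is positive for $m\ge8$. Rounding these two numbers up to rationals, while keeping $\eta\ge1/(2\ln m)$, only strengthens (6).

Form $X$ as in Section 4, now using Lemma 1 with failure probability $p$ and tolerance $\eta/2$. Then $E[X]\le mp+\eta/2$, and $T=\max_iT_i$ is polynomially bounded. If $h<1$, the condition on $H$ holds automatically, and we put $Q=0$. Otherwise we use the Chebyshev term of [3],

$$Q=\frac\theta h(H-h)^2=\frac\theta h\sum_{j,k\in[n]}U_jU_k,\qquad U_j=Z_{0j}(y_j)-E[Z_{0j}].$$

The variance of $H$ is at most $\sum_jE[Z_{0j}^2]\le h$, so $E[X+Q]\le1-\eta/2$. Any $y$ with $X(y)+Q(y)\le1$ satisfies (6).

Run the algorithm of Lemma 3 with $\Phi$ equal to the conditional expectation of $X+Q$, and with $\epsilon=\eta/(2b(T+n^2))$. Consider a stage that starts with $\Phi\le1$, and average over $w\in S$.

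- Since $Q\ge0$, we still have $\sum_iP_i/T_i\le1$. By (5), the contribution of $X$ grows by at most $\epsilon T$.
- Each $U_jU_k$ is a product of functions of distinct variables, all bounded by $1$ in absolute value. (For $j=k$, regard $U_j^2$ as one factor.) Its conditional expectation after the stage therefore has the form $\prod_lg_l(w_l)$ with $|g_l|\le1$, and by Lemma 2 it grows by at most $\epsilon$. As $\theta/h\le1$ when $h\ge1$, the contribution of $Q$ grows by at most $\epsilon n^2$.

The best $w$ thus increases $\Phi$ by at most $\eta/(2b)$, and $\Phi\le1$ holds to the end. This proves

**Theorem 2** *The $O(\log n)$th moment estimator problem for packing is in NC. That is, if $E[C_i]\le c_i=O(\log L)$ and $p,\theta$ are as specified above, a point satisfying (6) can be found in NC.*

Now consider a 0-1 packing integer program (PIP): maximize $v\cdot x$ over $x\in\{0,1\}^n$ subject to $(Ax)_i\le B_i$, where $A\in[0,1]^{m\times n}$ and $v\in[0,1]^n$. We use the customary normalization $B=\min_iB_i\ge1$. (If $B_i<1$, delete the columns with $A_{ij}>B_i$, which can never be chosen, and then rescale or discard row $i$.) Let $C^*$ be the fractional optimum of the normalized program.

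As in [19, 20], we divide a fractional solution by some $r>1$ before rounding it. Put $\varphi(r)=\ln r-1+1/r$, which increases from $0$ on $[1,\infty)$. Substituting $c=B'/r$ and $\delta=r-1$ in the left side of (2) shows that, for any $B'>0$,

$$B'\varphi(r)\ge\ln(1/p)\quad\text{implies}\quad\frac{B'}r\big(1+D(B'/r,p)\big)\le B'. \tag{7}$$

The sequential scaling factor $r_0$ is given by $B\varphi(r_0)=\ln(m+1)$. Put $h_0=C^*/r_0$.

Fix a rational $0<\gamma\le1/3$ and put $\kappa=\gamma^2/4$. Choose a rational $r\in[(1+\gamma)r_0,(1+2\gamma)r_0]$ by bisection. Also choose an integer $K\ge(1+\ln(m+1))/\kappa$ that is within a constant factor of this bound. Set

$$B'=\min\{B,K\},\qquad p=\frac1{(m+1)(1+\kappa)},\qquad\theta=\frac{\gamma^2}{10}.$$

Since $mp\le1/(1+\kappa)\le1-\gamma^2/5$, we have $\eta\ge\gamma^2/10$.

For $s,s'\ge1$ we have $\varphi(ss')-\varphi(s)-\varphi(s')=(1-1/s)(1-1/s')\ge0$. Moreover, $\varphi(1+\gamma)=\int_1^{1+\gamma}(s-1)s^{-2}\,ds\ge\kappa$. Hence $\varphi(r)\ge\varphi(r_0)+\kappa$. For either value of $B'$ it follows that

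$$B'\varphi(r)\ge\ln(m+1)+\kappa\ge\ln(1/p),$$

so (7) applies.

Use [14] to find a feasible $x\in[0,1]^n$ with $v\cdot x\ge(1-\gamma)C^*$. Let $b$ be least with $2^b\ge n/\gamma$, and let $z_j$ be the indicator of a subset of $R$ of size $\lfloor2^bx_j/r\rfloor$. Apply Theorem 2 with

$$Z_{ij}=\frac{B'}{B_i}A_{ij}z_j,\qquad Z_{0j}=v_jz_j,\qquad c_i=\frac{B'}r.$$

By (6) and (7), the resulting vector $(z_j(y_j))_j$ is feasible. Also $(1-3\gamma)h_0-\gamma\le h\le h_0$, so its value is at least $(1-3\gamma)h_0-\gamma-\sqrt{10h_0}/\gamma$. This gives the bound below when $h_0\ge1$, and for $h_0<1$ that bound is not positive. Every step is in NC as long as $1/\gamma$ is polylogarithmic and $B'=O(\log(m+n))$. For constant $\gamma$ the latter always holds, since $B'\le K$. We obtain

**Corollary 2** *Consider a 0-1 PIP with $B\ge1$, and let $0<\gamma\le1/3$ be rational. Suppose that either (i) $B=O(\log(m+n))$ and $1/\gamma\le\log^{O(1)}(m+n)$, or (ii) $\gamma$ is a constant. Then a feasible solution of value at least*

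$$(1-3\gamma)h_0-4\sqrt{h_0}/\gamma$$

*can be found in NC.*

The sequential guarantee recalled in [3, Section 5] is $h_0$ minus a lower-tail deviation for failure probability $1/(m+1)$. It can be positive only if $h_0\ge\ln(m+1)$, because a sum with mean $h_0$ can vanish with probability arbitrarily close to $e^{-h_0}$. In that range, as $m\to\infty$, case (i) with $\gamma$ of order $(\ln m)^{-1/4}$ gives value at least $(1-o(1))h_0$. Case (ii) gives any fixed fraction of $h_0$ below $1$. These are the approximation guarantees of [3, Theorems 3 and 4], in their asymptotic form.

## 6 Conclusions and Open Problems

For sums with logarithmic means, the estimator used in sequential rounding already works in parallel. Inequality (5) is the reason: while the estimator is at most $1$, a sample space of inverse-polynomial bias can barely increase its average.

The cost is a number of processors that is polynomial in the thresholds $T_i$, and so may be exponential in the means. For larger means, or when the amount of work matters, the methods of [7, 9, 15] remain the appropriate ones. It would be interesting to know whether one potential function and one fixed list of candidates can attain the Chernoff threshold for arbitrary means, with an analysis as short as that of Lemma 3.
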